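\documentclass{amsart}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\db}{\delta^\bullet}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\pair}{\langle}{\rangle}

\begin{document}

\title[Time- and distance-optimality by closest approach]{Time- and distance-optimality by closest approach: a short proof of a theorem of Bonifacius and Kunisch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Bonifacius and Kunisch that, for linear parabolic systems with a bounded control set, time-optimal and distance-optimal controls coincide on horizons up to the optimal time, provided that the minimal time is left-continuous in the radius of the target. The proof rests on one minimization over time and control. Left-continuity is shown to be necessary for one implication and superfluous for the other. As in the original proof, a target containing the initial state counts as reached at time zero; an example shows that this convention cannot be dropped.
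\end{abstract}

\maketitle

\section{Introduction}

This note concerns two ways of steering the parabolic system
\begin{equation}\label{eq:state}
\partial_t y + Ay = Bu \quad\text{in } (0,T), \qquad y(0) = y_0,
\end{equation}
towards a state $y_d$ with controls $u$ from an admissible set $\Uad(0,T)$. Write $y[u]$ for the solution and fix a radius $\delta_0>0$. One may prescribe a tolerance $\delta \geq 0$ and minimize the time,
\begin{equation}\label{TOPT}\tag{$P_\delta$}
\min_{T \geq 0,\; u \in \Uad(0,T)} T
\quad\text{subject to}\quad \norm{y[u](T) - y_d} \leq \delta_0 + \delta,
\end{equation}
or prescribe the time $T$ and minimize the distance,
\begin{equation}\label{DOPT}\tag{$\delta_T$}
\min_{u \in \Uad(0,T)} \norm{y[u](T) - y_d} - \delta_0 .
\end{equation}
Let $T(\delta)$ and $\delta(T)$ be the respective infima. Bonifacius and Kunisch \cite[Theorem~3.1]{BK} showed that, for horizons in $(0,T(0)]$, the two problems have the same optimal controls if $T(\cdot)$ is left-continuous. Their Newton method for time-optimal control is built on this result.

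The proof in \cite{BK}, which is the only one we know of, inverts the function $T(\cdot)$. Starting from the existence of time-optimal controls, it shows that $T(\cdot)$ is strictly decreasing. Right-continuity is then derived from a quoted theorem on the compactness of the control-to-state mapping from $L^s$, $s>2$, into the continuous functions with values in the state space. Finally, the inverse of $T(\cdot)$ is identified with $\delta(\cdot)$.

We replace these steps by a single minimization. Given $T \le T(0)$, minimize the objective of~\eqref{DOPT} over all controls \emph{and all times in $[0,T]$}. Suppose that this closest approach has the value $m$ and occurs at time $s$. No smaller tolerance can be met by time $T$, so left-continuity gives
\[
T \leq T(m) \leq s \leq T .
\]
Hence $s=T$ and $m=\delta(T)$, and distance-optimal controls are time-optimal. The converse follows from the continuity of trajectories alone. The only result on parabolic equations that we use is the well-posedness of~\eqref{eq:state}. No compact embedding, strong convergence of states, or inverse function is needed. The properties of the value functions from which \cite{BK} proceeds follow afterwards, together with the necessity of left-continuity; see Corollary~\ref{cor:inverse}.

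Two conventions used in the proof in \cite{BK} are made explicit here. First, the control set is bounded in $L^2$, as invoked directly after \cite[Theorem~3.1]{BK}. Second, the minimal time is zero when the target contains $y_0$. This is contained in \cite[(3.1)]{BK}, although the problems there are written with $T>0$. The theorem is false without either convention. For completeness, we also determine the horizons for which it holds when $T>0$ is imposed literally; see Proposition~\ref{prop:positive}.

Let us indicate the origin of the ingredients. Computing a minimal time as the first zero of a distance function is classical for ordinary differential equations; see the account in \cite{BM}, which traces it to work of Ho from 1962. For the heat equation with delayed activation of the control, an equivalence of time-optimal and distance-optimal controls is due to Wang and Xu \cite{WX}, again by way of mutually inverse value functions. Closest in spirit to our argument is the work of Qin and Wang \cite[Theorem~2.4 and Proposition~2.7]{QW} on minimal norm problems. They describe the minimal time as the first time at which a possibly nonmonotone value function reaches a given level, and our proof of the converse implication is the analogue of their continuity argument. Minimizing a function of the state over both time and control is a familiar device in reachability analysis; see, e.g., \cite{Ly}. The existence of a minimizer is obtained by the usual direct method, cf.\ \cite{HL}, and is proved in full below. Our contribution is the observation that this one minimizer yields the theorem.

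Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:equivalence} contains the proof. Section~\ref{sec:conventions}, on which the proof does not depend, examines the two conventions.

\section{Notation and assumptions}\label{sec:notation}

We work with separable real Hilbert spaces $V \hookrightarrow H \cong H^* \hookrightarrow V^*$, the embeddings being continuous and dense. (In \cite{BK} the first embedding is compact, which implies separability.) The symbols $(\cdot,\cdot)$ and $\norm{\cdot}$ refer to $H$, and $\pair{\cdot,\cdot}$ is the pairing of $V^*$ with $V$.

\begin{assumption}\label{ass:operators}
The operator $A \colon V \to V^*$ is linear and bounded, and for some $\alpha_0>0$ and $\omega_0 \geq 0$,
\[
\pair{A\varphi,\varphi} + \omega_0\norm{\varphi}^2 \geq \alpha_0\norm{\varphi}_V^2
\quad\text{for all } \varphi \in V .
\]
The operator $B \colon L^2(\omega) \to V^*$ is linear and bounded, where $\omega$ is a measure space.
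\end{assumption}

\begin{assumption}\label{ass:controls}
The set $\Uad \subset L^2(\omega)$ is nonempty, closed, convex, and bounded.
\end{assumption}

The sets in \cite{BK} have the form $\{u \in L^2(\omega) \colon u_a \leq u \leq u_b\}$ with $u_a,u_b \in L^\infty(\omega)$. They are closed and convex, and boundedness is automatic if $\omega$ has finite measure. For $T>0$ we put
\[
\Uad(0,T) = \{u \in L^2((0,T);L^2(\omega)) \colon u(t) \in \Uad \text{ for a.e. } t\}.
\]
This set is again closed, convex, and bounded, hence weakly sequentially compact. Admissible controls can be restricted to shorter intervals, and extended to longer ones by a fixed element of $\Uad$.

We use the standard well-posedness theorem \cite[Chapter~XVIII, \S\S1 and~3]{DL}: for each $u \in L^2((0,T);L^2(\omega))$ and $y_0 \in H$, equation~\eqref{eq:state} has a unique solution
\[
y[u] \in W(0,T) \coloneqq H^1((0,T);V^*) \cap L^2((0,T);V) \hookrightarrow C([0,T];H),
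\]
and $u \mapsto y[u]$ is affine and continuous with values in $W(0,T)$.

\begin{assumption}\label{ass:feasible}
The data $y_0,y_d \in H$ and $\delta_0>0$ satisfy $\db \coloneqq \norm{y_0-y_d}-\delta_0 > 0$, and $(P_0)$ has a feasible point, i.e.\ $T(0)<\infty$.
\end{assumption}

These assumptions are in force unless stated otherwise. We abbreviate
\[
g(t,u) = \norm{y[u](t)-y_d}-\delta_0 .
\]
Thus $g$ is continuous in $t$, and $(t,u)$ is feasible for~\eqref{TOPT} if and only if $g(t,u) \leq \delta$. At time zero the state is $y_0$, so that $\delta(0)=\db$ and $T(\delta)=0$ for $\delta \geq \db$.

\section{Equivalence of the two problems}\label{sec:equivalence}

The following is \cite[Theorem~3.1]{BK}, with left-continuity removed from the second assertion.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:operators}--\ref{ass:feasible} hold.
\begin{enumerate}[(i)]
\item Suppose that $T(\cdot)$ is left-continuous. For $T \in (0,T(0)]$ and any solution $u$ of~\eqref{DOPT}, the pair $(T,u)$ solves $(P_{\delta(T)})$.
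\item For $\delta \in [0,\db)$ and any solution $(T,u)$ of~\eqref{TOPT}, the control $u$ solves~\eqref{DOPT}, and $\delta(T)=\delta$.
\end{enumerate}
\end{theorem}

One lemma is needed, to ensure that the closest approach is attained.

\begin{lemma}\label{lem:limit}
Let $T>0$, and let $(t_n,v_n) \in [0,T]\times\Uad(0,T)$ satisfy $t_n \to s$ and $g(t_n,v_n) \to m \in \R$. Then $g(s,v) \leq m$ for some $v \in \Uad(0,T)$.
\end{lemma}

\begin{proof}
Along a subsequence, $v_n \rightharpoonup v \in \Uad(0,T)$, and so $y_n = y[v_n]$ converges weakly to $y = y[v]$ in $W(0,T)$. For $\varphi \in V$ we have $\chi_{(0,t_n)}\varphi \to \chi_{(0,s)}\varphi$ strongly in $L^2((0,T);V)$. Therefore
\[
(y_n(t_n)-y_0,\varphi) = \int_0^T \pair{\partial_t y_n,\chi_{(0,t_n)}\varphi}\,\mathrm{d}t
\to \int_0^T \pair{\partial_t y,\chi_{(0,s)}\varphi}\,\mathrm{d}t = (y(s)-y_0,\varphi).
\]
It follows that $(y(s)-y_d,\varphi) = \lim_n (y_n(t_n)-y_d,\varphi) \leq (m+\delta_0)\norm{\varphi}$. Since $V$ is dense in $H$, we obtain $\norm{y(s)-y_d} \leq m+\delta_0$.
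\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta \geq 0$ and $0<T \leq T(\delta)$, then
\begin{equation}\label{eq:lower}
g(t,v) \geq \delta \quad\text{for all } (t,v) \in [0,T]\times\Uad(0,T).
\end{equation}
Indeed, $g(t,v)>\delta$ for $t<T$ by the definition of $T(\delta)$, and $g$ is continuous in~$t$.

(i) Let $m$ be the infimum of $g$ over $[0,T]\times\Uad(0,T)$. By~\eqref{eq:lower} with $\delta=0$ we have $m \geq 0$. Lemma~\ref{lem:limit}, applied to a minimizing sequence with convergent times, shows that $m$ is attained at some pair $(s,v)$.

We claim that $T \leq T(m)$. For $m=0$ this is assumed. For $m>0$ and $0 \leq \eta<m$, no pair with time in $[0,T]$ is feasible for $(P_\eta)$. Hence $T \leq T(\eta)$, and the claim follows as $\eta \uparrow m$. Since $(s,v)$ is feasible for $(P_m)$, we arrive at
\[
T \leq T(m) \leq s \leq T .
\]
So the minimum $m$ is attained at time $T$, which gives $m=\delta(T)$ and $T(\delta(T))=T$. A solution $u$ of~\eqref{DOPT} satisfies $g(T,u)=\delta(T)$. Thus $(T,u)$ is feasible for $(P_{\delta(T)})$, and its time is minimal.

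(ii) Here $T=T(\delta)$, and $T>0$ because $\delta<\db$. By~\eqref{eq:lower} and feasibility, $g(T,v) \geq \delta \geq g(T,u)$ for all $v \in \Uad(0,T)$, which is the assertion.
\end{proof}

This completes the proof of the equivalence. As a by-product we recover \cite[Proposition~3.4]{BK} and see that the hypothesis in~(i) cannot be weakened.

\begin{corollary}\label{cor:inverse}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item $T(\cdot)$ is left-continuous.
\item For all $T \in (0,T(0)]$ and all solutions $u$ of~\eqref{DOPT}, the pair $(T,u)$ solves $(P_{\delta(T)})$.
\item $T(\cdot)$ is a decreasing homeomorphism of $[0,\db]$ onto $[0,T(0)]$ with inverse $\delta(\cdot)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both \eqref{DOPT} and \eqref{TOPT} have solutions. To see this, extend the controls of a minimizing sequence to a common interval, pass to a subsequence along which $g$ converges, and apply Lemma~\ref{lem:limit}. Hence Theorem~\ref{thm:main}(ii) gives $\delta(T(\eta))=\eta$ for $\eta \in [0,\db)$, and this is trivial for $\eta=\db$.

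Theorem~\ref{thm:main}(i) says that (a) implies (b). If (b) holds, then $T(\delta(t))=t$ for $t \in [0,T(0)]$. Moreover, $\delta(t) \in [0,\db]$ by~\eqref{eq:lower} and because $T(\cdot)$ vanishes on $[\db,\infty)$. So $T(\cdot)$ is a nonincreasing bijection between the two intervals, with inverse $\delta(\cdot)$, and (c) follows. Finally, (c) implies (a), as $T(\cdot)$ is constant on $[\db,\infty)$.
\end{proof}

\section{The role of the two conventions}\label{sec:conventions}

\subsection{Strictly positive times}
Let $(P^+_\delta)$ be problem~\eqref{TOPT} with the constraint $T>0$, as written in \cite{BK}, and let $T_+(\delta)$ be its infimum. For $\delta<\db$ the two problems are identical, so Theorem~\ref{thm:main}(ii) is unaffected. For $\delta>\db$ both infima vanish. Thus $T_+(\cdot)=T(\cdot)$ if $T_+(\db)=0$, which is the case treated in \cite{BK}. In general, assertion~(i) takes the following form.

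\begin{proposition}\label{prop:positive}
Suppose that $T_+(\cdot)$ is left-continuous. Let $T \in (0,T(0)]$, and let $u$ solve~\eqref{DOPT}. Then $(T,u)$ solves $(P^+_{\delta(T)})$ if and only if $T \geq T_+(\db)$.
\end{proposition}

\begin{proof}
We have $\delta(T) \geq 0$ by~\eqref{eq:lower}, and $(T,u)$ is feasible for $(P^+_{\delta(T)})$.

If $T>T_+(\db)$, left-continuity provides $\eta \in [0,\db)$ with $T(\eta)<T$. The number $m$ in the proof of Theorem~\ref{thm:main}(i) is then smaller than $\db$. That proof uses left-continuity only at $m$, so it applies unchanged.

If $T=T_+(\db)$, apply Lemma~\ref{lem:limit} to a minimizing sequence for $(P^+_{\db})$, as in the proof of Corollary~\ref{cor:inverse}. This gives $\delta(T) \leq \db$, and so $T_+(\delta(T)) \geq T_+(\db)=T$.

If $T<T_+(\db)$, then $\delta(T)=g(T,u)>\db$, and hence $T_+(\delta(T))=0<T$.
\end{proof}

The last case does occur.

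\begin{example}\label{ex:rotation}
Take $V=H=\R^2$, $B=0$, and the system $\dot y_1=-y_2$, $\dot y_2=y_1$, with $y_0=(1,0)$, $y_d=(0,-1)$, and $\delta_0=1$. Then $\norm{y(t)-y_d}^2=2+2\sin t$ and $\db=\sqrt2-1$. We find
\[
T_+(\delta)=
\begin{cases}
\pi+\arcsin\bigl(1-\tfrac12(1+\delta)^2\bigr) &\text{if } 0 \leq \delta \leq \db,\\
0 &\text{if } \delta>\db .
\end{cases}
\]
This function is left-continuous, with $T_+(\db)=\pi$. For $T \in (0,\pi)$ every admissible control is distance-optimal, but none is time-optimal for $(P^+_{\delta(T)})$. There is no conflict with Theorem~\ref{thm:main}, since $T(\cdot)$ is not left-continuous at $\db$.
\end{example}

\subsection{Unbounded control sets}
If $\omega$ has infinite measure, pointwise bounds need not imply boundedness in $L^2(\omega)$. The proof of Theorem~\ref{thm:main}(ii) remains valid, but assertion~(i) can fail.

\begin{example}
Let $\omega=\{1,2,\dots\}$ carry the counting measure, and let $\Uad=\{u \in \ell^2 \colon 0 \leq u_k \leq 1 \text{ for all } k\}$. Add to Example~\ref{ex:rotation} a third component with desired value $0$, governed by
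\[
\dot y_3=-\sum_{k \geq 1}2^{-k}u_k, \qquad y_3(0)=\tfrac32 .
\]
The sum ranges over $[0,1)$ as $u$ ranges over $\Uad$. For $t>0$ the reachable values of $y_3(t)$ therefore form the interval $(\frac32-t,\frac32]$. Consequently,
\[
(\delta(t)+1)^2=2+2\sin t+\max\{\tfrac32-t,0\}^2,
\]
and for $t>0$ the infimum $\delta(t)$ is attained exactly when $t>\frac32$.

Let $t_1 \in (0,\frac32)$ be the root of $t+\cos t=\frac32$. Then $\delta(\cdot)$ decreases strictly on $[0,t_1]$ to a positive value, increases strictly on $[t_1,\frac\pi2]$, and decreases strictly to $0$ on $[\frac\pi2,\frac{7\pi}6]$. On $(\delta(t_1),\db]$ the function $T(\cdot)$ is the inverse of the first branch. On $[0,\delta(t_1)]$ it is the inverse of the last branch, the right endpoint being included because $\delta(t_1)$ is not attained at time $t_1$. Hence $T(\cdot)$ is left-continuous. At $T=\frac\pi2<T(0)$ a distance-optimal control exists, yet $T(\delta(\frac\pi2))<t_1<\frac\pi2$.
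\end{example}

\end{document}
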